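\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HA}{\operatorname{HA}}
\newcommand{\ER}{\operatorname{ER}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Rsim}{R^{\mathrm{sim}}}
\newcommand{\rgca}{\textsc{rgca}}
\newcommand{\saca}{\textsc{saca}}
\newcommand{\maca}{\textsc{maca}}
\newcommand{\baca}{\textsc{baca}}

\title{On Distribution-Free Pairwise Clustering with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
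\maketitle

\begin{abstract}
In pairwise clustering with side information, a learner sees $m$ random pairs of $n$ items, each labeled similar or dissimilar, and a graph on which the hidden clustering has resistance-weighted cut-size at most $b$. For uniformly drawn pairs, Pasteris, Vitale, Gentile and Herbster reduced this task to similarity prediction, and they asked for efficient algorithms with distribution-free guarantees. We determine what such guarantees can be. Similarities can be predicted with pairwise error $\scO(b/m)$ under every distribution. If the output must be a clustering, the optimal worst-case error is $(1+o(1))\frac bm\ln x$, where $x=\min\{m,n\}/b\to\infty$. The lower bound holds even for a learner that is handed an error-free similarity predictor. We also find the optimal error for every side-information tree, in terms of its long edge-disjoint paths. Finally, we show by reductions in both directions that approaching the optimal worst-case error in polynomial time is equivalent to approximating Multicut.
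\end{abstract}

\section{Introduction}\label{s:intro}

A clustering of $n$ items determines which pairs of items are similar. A similarity function determines a clustering only when it is transitive. A method that learns from labeled pairs must therefore enforce transitivity at some point, and one may ask how much accuracy this costs.

Pasteris, Vitale, Gentile and Herbster~\cite{pvgh17} studied this question for a learner that receives $m$ uniformly random labeled pairs and a \emph{side-information} graph, few of whose edges join different clusters. They first learn a similarity function, and then round it to a clustering with an algorithm called \rgca. The error after rounding is controlled by the error before rounding. In particular, an error-free similarity function gives an error-free clustering. The first extension proposed in their conclusions is to obtain guarantees for arbitrary sampling distributions without giving up computational efficiency.

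We determine how far this extension can go. Pairs are now drawn from an unknown distribution, and the error is the probability of mislabeling a fresh pair. Let $b$ bound the resistance-weighted cut-size of the hidden clustering, and let $x=\min\{m,n\}/b$. The optimal errors, in the worst case over side-information graphs, are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Output & Expected error & \\
\midrule
a similarity function & $\Theta(b/m)$ & Proposition~\ref{p:sim}\\[2pt]
a clustering & $(1+o(1))\,\frac bm\ln x$ & Theorems~\ref{t:maca} and~\ref{t:lower}\\[2pt]
a clustering, in polynomial time & $(1+o(1))\,\alpha\,\frac bm\ln x$ & Theorems~\ref{t:maca} and~\ref{t:hard}\\
\bottomrule
\end{tabular}
\end{center}

Here $o(1)$ refers to $x\to\infty$. The last row stands for two reductions. An $\alpha$-approximation for Multicut gives a learner with this error, and a learner with this error gives a $(1+\varepsilon)\alpha$-approximation, with a polynomial change of instance size. The lower bounds for clustering hold on a path and place no restriction on the output clustering. They persist when the learner is given a similarity function of error zero, so the guarantee of \rgca\ has no distribution-free counterpart.

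The logarithm in the second row depends on the graph, and we determine it for every tree (Theorems~\ref{t:lower} and~\ref{t:baca}). For instance, when $m\ge n$, transitivity costs a constant factor on a star, a factor of order $\ln\ln(n/b)$ on a complete binary tree, and a factor of order $\ln(n/b)$ on a path.

Section~\ref{s:prel} fixes the notation and the learning model. Section~\ref{s:algs} describes two algorithms, \maca\ and \baca, and states the upper and lower bounds. Section~\ref{s:conc} lists what remains open.

\subsection*{Related work}

The closest works are~\cite{pvgh17} and the later paper~\cite{pvgh18}, which treats online and batch settings. The similarity learner in~\cite{pvgh17} comes from~\cite{ghp13}. It has error $\scO(\frac bm\log^3n)$ under any distribution, but its output need not be a clustering. The use of random spanning trees to exploit the resistance-weighted cut-size is due to~\cite{cgvz13}.

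Logarithmic gaps between proper and improper learning are known. Bousquet, Hanneke, Moran and Zhivotovskiy~\cite{bhmz20}, building on Daniely and Shalev-Shwartz~\cite{ds14}, obtain them by hiding a point of mass zero among the points that the sample misses. We borrow this idea. A cycle with exactly one dissimilar pair is a \emph{hollow star} in their terminology. Their general lower bound adds a logarithm to the VC dimension, and they show that for some classes the two multiply. These results do not give the rate of a prescribed class. Here we obtain the rate for every tree, with its leading constant, against learners that may leave the class. Our upper bounds draw on compression by mistake-driven algorithms~\cite{fw95}, on stable compression~\cite{bhmz20}, and on the comparison of two sampling rates in the manner of Clarkson and Shor~\cite{cs89}.

Correlation clustering~\cite{bbc04} on general weighted graphs is equivalent to Multicut~\cite{cgw05,defi06}. That equivalence concerns contradictory labels. Our labels are noise-free, and a clustering that fits all of them can be found in linear time. Classical hardness results for proper learning~\cite{pv88} also do not apply directly, because the output may have any cut-size. Our reduction runs the learner on an unrealizable distribution whose small samples look realizable. Blanc, Koch, Strassle and Tan~\cite{bkst25} use a step of this kind for concept classes built from NP certificates.

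\section{Preliminaries and Notation}\label{s:prel}

We largely keep the notation of~\cite{pvgh17}. A \emph{clustering} is a partition of $V=\{1,\ldots,n\}$. A \emph{similarity graph} $\PP$ labels each pair $(u,v)\in V^2$ as similar or dissimilar. We identify $(u,v)$ with $(v,u)$, and $(v,v)$ is always similar. A clustering is viewed as the similarity graph in which two items are similar when they share a cluster. For a distribution $\mu$ on pairs, the \emph{weighted Hamming error} is
\[
\HA_\mu(\PP,\DD)=\mu\{(u,v):\PP\text{ and }\DD\text{ label }(u,v)\text{ differently}\}\,.
\]
For $\mu$ uniform on $V^2$, this is the Hamming error of~\cite{pvgh17} divided by $n^2$.

The \emph{side-information graph} $G=(V,E)$ is connected, undirected and unweighted. A \emph{cut-edge} of a clustering $\DD$ is an edge of $G$ joining different clusters. We write $\Phi_G(\DD)$ for the number of cut-edges, and $\Phi^R_G(\DD)$ for the sum of their effective resistances. The two coincide on trees. By Kirchhoff's theorem (see~\cite{lp16}), a uniformly random spanning tree $T$ of $G$ satisfies
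\begin{equation}\label{e:kirchhoff}
\E\,\Phi_T(\DD)=\Phi^R_G(\DD)\,.
\end{equation}
Given a tree $T$ on $V$, a set $F$ of its edges and a set $K$ of pairs, let $\CC(F,K)$ be the clustering into connected components obtained from $T$ by deleting $F$ and then adding the pairs of $K$ as edges.

An instance of \emph{Multicut} is a connected multigraph $H$ with a list of terminal pairs, each made of two distinct vertices. A multicut is a set of edges whose removal disconnects every terminal pair, and its size is to be minimized. For $k\in\{2,3,\ldots,\infty\}$, let $\OPT_k$ be the least number of edges cut by a partition into at most $k$ parts that separates every terminal pair. Thus $\OPT_\infty$ is the minimum size of a multicut. Garg, Vazirani and Yannakakis~\cite{gvy96} give a polynomial-time $\scO(\log(g+1))$-approximation for instances with $g$ terminal pairs.

\subsection{Learning setting}

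The learner receives $G$, an integer $b$, and a training sequence $S$ of $m$ pairs. The pairs are drawn independently from an unknown distribution $\mu$, and are labeled by an unknown clustering $\DD$ with $\Phi^R_G(\DD)\le b$. We write $S^+$ and $S^-$ for the similar and the dissimilar training pairs. Throughout,
\[
1\le b\le\min\{m,n-1\}\qquad\text{and}\qquad x=\min\{m,n\}/b\,.
\]
The learner $\mathcal A$ may be randomized. It must output a clustering, whose cut-size and number of clusters are unrestricted. The minimax error is
\[
R(G,b,m)=\inf_{\mathcal A}\ \sup_{\mu,\ \DD:\,\Phi^R_G(\DD)\le b}\ \E\,\HA_\mu(\mathcal A(S),\DD)\,.
\]
We write $\Rsim(G,b,m)$ for the same quantity when any similarity graph may be output.

The final bounds of~\cite{pvgh17} concern the number $\ER$ of misclassified items. That error admits no useful distribution-free bound. On a path, the trivial clustering and the split into two halves both have cut-size at most one, and they differ on $\lfloor n/2\rfloor$ items. Yet they give identical samples if $\mu$ never draws a pair across the middle. For this reason we work with $\HA_\mu$.

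\section{Algorithms and Analysis}\label{s:algs}

We begin with a baseline in which transitivity is not required. It follows from standard tools.\footnote{Proofs are deferred to Appendix~\ref{a:proofs}.}

\begin{proposition}\label{p:sim}
For every graph $G$ we have $\Rsim(G,b,m)\le 52\,b/m$. For every tree $T$ we have $\Rsim(T,b,m)\ge b/(8m)$.
\end{proposition}

A learner that knows $\mu$ can replace a similarity graph by the nearest clustering in $\HA_\mu$. By the triangle inequality this at most doubles the error (see~\cite{addst25}). So error $\scO(b/m)$ is attainable by a clustering under any one known distribution, and in particular under the uniform one.

For unknown $\mu$ we use Algorithm~\ref{alg:maca}, the Multicut Agglomerative Clustering Algorithm (\maca). Like \saca\ in~\cite{pvgh17}, it merges clusters along similar training pairs. Whereas \saca\ starts from singletons, \maca\ starts from a few pieces of a random spanning tree, chosen so that the merges never join a dissimilar training pair. It does not need to know $b$.

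\begin{algorithm}[t]
\caption{The Multicut Agglomerative Clustering Algorithm.\label{alg:maca}}
{\bf Input:} Graph $G$; training sequence $S$; an $\alpha$-approximation algorithm for Multicut.
\begin{enumerate}
\item Draw a uniformly random spanning tree $T$ of $G$;
\item Form a multigraph from $T$ by identifying the two ends of each pair in $S^+$;
\item Compute an $\alpha$-approximate multicut $F$ in it, with terminal pairs $S^-$.
\end{enumerate}
{\bf Output:} Clustering $\CC(F,S^+)$.
\end{algorithm}

\begin{theorem}\label{t:maca}
For every $G$, every $\mu$ and every $\DD$ with $\Phi^R_G(\DD)\le b$, the output $\CC$ of \maca\ satisfies
\[
\E\,\HA_\mu(\CC,\DD)\le\alpha\,\frac bm\Bigl(\ln x+2\ln(1+\ln x)+\scO(1)\Bigr)\,,
\]
where the hidden constant is absolute.
\end{theorem}

With the algorithm of~\cite{gvy96}, \maca\ runs in polynomial time and has error $\scO(\frac bm\log n\,\log(2x))$. This is already below the bound $\scO(\frac bm\log^3n)$ that~\cite{pvgh17} uses for an intransitive predictor. For $\alpha=1$, a bound of order $\frac bm\log(2m/b)$ also follows from the VC dimension estimate behind Proposition~\ref{p:sim} and from~\cite{behw89}. Theorem~\ref{t:maca} adds the dependence on $n$ and the leading constant.

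We next show that both are optimal. For a tree $T$, define
\begin{equation}\label{e:lambda}
\lambda=\lambda(T,b,m)=\max\ \frac1b\sum_{i=1}^b\ln(1+\ell_i)\,,
\end{equation}
where the maximum is over $b$ pairwise edge-disjoint paths in $T$ whose numbers of edges satisfy $0\le\ell_i\le m/b$. Taking single edges shows that $\lambda\ge\ln2$.

\begin{theorem}\label{t:lower}
For every tree $T$,
\[
R(T,b,m)\ge\frac bm\Bigl(\lambda-2\ln(1+\lambda)-3\Bigr)\,.
\]
This holds even if $\DD$ has at most two clusters and the learner is also given a similarity graph $\PP$ with $\HA_\mu(\PP,\DD)=0$.
\end{theorem}

The construction uses paths whose edges appear as similar pairs and whose two ends appear as a dissimilar pair. Any clustering must mislabel one pair of each such cycle. The hidden clustering does so on an edge of mass zero, and the learner cannot tell this edge from the others that the sample has missed.

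If $T$ is itself a path, then $\ln x\le\lambda\le\ln(1+x)$, by taking equal lengths for the first inequality and by concavity for the second. Theorem~\ref{t:lower} and Theorem~\ref{t:maca} with $\alpha=1$ therefore give
\begin{equation}\label{e:sharp}
\max_G R(G,b,m)=(1+o(1))\,\frac bm\ln x\qquad\text{as }x\to\infty\,,
\end{equation}
uniformly in $n$, $m$ and $b$.

\subsection{The optimal error on every tree}

Theorem~\ref{t:lower} is tight on every tree. The matching learner is Algorithm~\ref{alg:baca}, the Branching Agglomerative Clustering Algorithm (\baca). It grows a subtree $U$ towards the training pairs that it gets wrong, and cuts edges only inside $U$. Thus the sample selects the branches, and the learner pays a logarithm only for the position of a cut within a branch. The search over positions is exhaustive, so \baca\ is not efficient for large $b$.

\begin{algorithm}[t]
\caption{The Branching Agglomerative Clustering Algorithm.\label{alg:baca}}
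{\bf Input:} Tree $T$; bound $b$; training sequence $S$.

A \emph{run} starts from $U=\{1\}$ and $F=K=\emptyset$. While $\CC(F,K)$ mislabels a pair of $S$, it takes the following step.
\begin{enumerate}
\item Let $(u,v)$ be the first such pair;
\item For $w=u$ and then $w=v$: call the path of $T$ from $U$ to $w$ a \emph{branch} (it is empty if $w\in U$), add its vertices to $U$, and add any subset of its edges to $F$;
\item If $(u,v)$ is similar, add it to $K$.
\end{enumerate}
{\bf Output:} The final clustering $\CC(F,K)$ of any run that ends within $2b$ steps with $|F|\le b$.
\end{algorithm}

\begin{theorem}\label{t:baca}
For every tree $T$, every $\mu$ and every $\DD$ with $\Phi_T(\DD)\le b$, \baca\ returns a clustering $\CC$ with
\[
\E\,\HA_\mu(\CC,\DD)\le\frac bm\Bigl(\lambda+3\ln(1+\lambda)+\scO(1)\Bigr)\,,
\]
where the hidden constant is absolute.
\end{theorem}

Together with Theorem~\ref{t:lower} and Proposition~\ref{p:sim}, this shows that every tree satisfies
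\[
R(T,b,m)=\Theta(\lambda b/m)\qquad\text{and}\qquad \Rsim(T,b,m)=\Theta(b/m)\,,
\]
and that $R(T,b,m)=(1+o(1))\lambda b/m$ as $\lambda\to\infty$. So $\lambda$ is the price of transitivity, up to absolute constants. A star has $\lambda\le\ln 3$. A complete binary tree with $m\ge n$ has $\lambda=\ln\ln(en/b)\pm\scO(1)$.\footnote{For the lower bound, descend to the leaves from $b$ vertices of depth $\lceil\log_2b\rceil$, or use $\lambda\ge\ln 2$ if $b\ge n/8$. For the upper bound, a vertex is the top of at most two nontrivial paths, so the $i$-th longest path has $\scO(\log(en/i))$ edges. Concavity finishes the count.}

\subsection{The cost of efficiency}

To attain (\ref{e:sharp}), \maca\ solves an NP-hard problem. One might hope to avoid this, since nothing asks the learner for a clustering of small cut-size. The next theorem shows that every learner solves Multicut implicitly, with essentially the ratio that appears in Theorem~\ref{t:maca}.

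\begin{theorem}\label{t:hard}
Fix $k\in\{2,3,\ldots,\infty\}$, $\varepsilon\in(0,1)$, a constant $x_0$, and a nondecreasing function $\alpha\ge1$. Suppose that a randomized learner runs in time polynomial in $n$ and $m$, and that on the $n$-vertex path it outputs a clustering $\CC$ with
\[
\E\,\HA_\mu(\CC,\DD)\le\alpha(n)\,\frac bm\ln x
\]
whenever $x\ge x_0$, for every $\mu$ and every $\DD$ with at most $k$ clusters and at most $b$ cut-edges. Then there is a randomized polynomial-time algorithm that, given a Multicut instance with $h$ edges, returns a multicut $F$ satisfying
\[
|F|\le(1+\varepsilon)\,\alpha(n_h)\,\OPT_k
\]
with probability at least $1/2$, where $n_h=\scO(h^{1+\lceil8/\varepsilon\rceil})$. This holds even if the learner is also given a similarity graph $\PP$ with $\HA_\mu(\PP,\DD)=0$.
\end{theorem}

The reduction replaces each edge of the instance by long stretches of the path. The edges of mass zero are hidden so well that the learner pays for nearly every stretch it cuts, and that the sample can be simulated without knowing where they are.

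For $k=\infty$, Theorems~\ref{t:maca} and~\ref{t:hard} are converses of each other.\footnote{Theorem~\ref{t:maca} also accepts a randomized approximation algorithm. The best of $\scO(\log(2m))$ independent runs fails with probability at most $1/m$, and this is absorbed in the $\scO(1)$ term.} For example, a polynomial-time learner with error $o(\log n)\frac bm\ln x$ exists if and only if Multicut has a randomized polynomial-time $o(\log h)$-approximation. For $k=2$ we obtain a consequence for Min-UnCut, the problem of making a graph bipartite by deleting the fewest edges.

\begin{corollary}\label{c:uncut}
If a polynomial-time learner outputs a clustering with expected error $\scO(\frac bm\ln(2x))$ on paths, for every $\mu$ and every $\DD$ with at most two clusters and at most $b$ cut-edges, then Min-UnCut has a randomized polynomial-time constant-factor approximation.
\end{corollary}

Under the Unique Games Conjecture, approximating Min-UnCut within any constant is NP-hard~\cite{ckkrs06,kkmo07}. Assuming this conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time learner therefore comes within a constant factor of (\ref{e:sharp}). A recent preprint~\cite{oai26} states the same NP-hardness unconditionally, which would leave $\mathrm{NP}\not\subseteq\mathrm{BPP}$ as the only assumption.

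\section{Conclusions and Open Problems}\label{s:conc}

We have studied the distribution-free extension of pairwise clustering with side information. Compared with similarity prediction, producing a clustering incurs two costs, and they multiply. The statistical cost is of order $\lambda$ on every tree and of order $\ln x$ in the worst case. The computational cost is the approximation ratio of Multicut.

Two questions remain. First, our graph-by-graph characterization covers only trees, and we do not know the quantity that replaces $\lambda$ on graphs with cycles. Second, the hard distributions are far from uniform, and it would be useful to know how the two costs grow as $\mu$ moves away from a product distribution.

\appendix

\section{Proofs}\label{a:proofs}

Two elementary facts are used repeatedly. First, for integers $M,c\ge0$ and any $z\in(0,1]$,
\begin{equation}\label{e:binom}
\sum_{i\le c}\binom Mi\le z^{-c}(1+z)^M\le z^{-c}e^{zM}\,.
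\end{equation}

Second, let $T$ be a tree on $V$ and let $W\subseteq V$. Among the edges of $T$ whose removal separates two vertices of $W$, call two equivalent if they split $W$ in the same way. We call the equivalence classes the \emph{segments} of $W$. They correspond to the edges of the tree obtained from the smallest subtree containing $W$ by suppressing its degree-two vertices outside $W$. Hence there are at most $\max\{2|W|-3,0\}$ of them. Two vertices of $W$ are disconnected by deleting $F$ exactly when a single edge of $F$ separates them. Consequently, if $K\subseteq W^2$, then \emph{the restriction of $\CC(F,K)$ to $W$ depends only on $K$ and on the set of segments that $F$ meets}.

\subsection{Proof of Proposition~\ref{p:sim}}

\begin{proof}
Suppose that $d\ge1$ pairs are shattered by the clusterings with $\Phi^R_G\le b$, and fix one such clustering for each of the $2^d$ labelings. By (\ref{e:kirchhoff}) and Markov's inequality, each has at most $2b$ cut-edges in a random spanning tree with probability at least $1/2$. So some spanning tree $T$ has this property for at least $2^{d-1}$ of the labelings.

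Consider one of these labelings. It is the labeling given by $\CC(F,K)$, where $F$ is the set of cut-edges in $T$ and $K$ is the set of similar pairs among the $d$. Deleting $F$ leaves at most $2b+1$ components, so $K$ can be reduced to at most $2b$ pairs without changing $\CC(F,K)$. The endpoints of the $d$ pairs have at most $4d$ segments. By (\ref{e:binom}) with $z=1/10$,
\[
2^{d-1}\le\sum_{i\le2b}\binom{4d}i\cdot\sum_{i\le2b}\binom di\le10^{4b}e^{d/2}\,,
\]
which gives $d\le52b$. A class of VC dimension $d$ admits a predictor with expected error at most $d/(m+1)$ under every distribution and every target in the class~\cite{hlw94}. This proves the upper bound.

For the lower bound, choose $b$ edges of $T$, give each mass $1/(2m)$, and put the remaining mass on $(1,1)$. Make each chosen edge a cut-edge independently with probability $1/2$, and let there be no other cut-edges. Any set of tree edges is the set of cut-edges of a clustering. Each chosen edge is absent from $S$ with probability at least $1/2$, and it is then mislabeled with probability $1/2$. The expected error is at least $b/(8m)$.
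\end{proof}

\subsection{Proof of Theorem~\ref{t:maca}}

Both upper bounds for clustering rest on one lemma. It concerns procedures that repeatedly react to their first training error, with a limited amount of free choice. Write $[N]=\{1,\ldots,N\}$.

\begin{definition}
A \emph{scheme} on $[N]$ is a finite rooted forest, whose nodes are called \emph{states}, with the following data. Each state $\sigma$ has an \emph{error set} $M_\sigma\subseteq[N]$. The roots have positive weights with sum at most $1$. Each arc from $\sigma$ to a child has a label in $M_\sigma$ and a positive weight, and the arcs leaving $\sigma$ with any one label have total weight at most $1$.

Let $\pi(\sigma)$ be the product of the weights of the root above $\sigma$ and of the arcs leading to $\sigma$. A set $I\subseteq[N]$ \emph{stops at} $\sigma$ if $I\cap M_\sigma=\emptyset$ and, for every proper ancestor $\tau$ of $\sigma$, the label of the arc from $\tau$ towards $\sigma$ is the least element of $I\cap M_\tau$.
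\end{definition}

\begin{lemma}\label{l:scheme}
Fix a learner, a clustering $\DD$ and an integer $r\ge2$, and let $N=rm$. Suppose that for every sequence $Z=(z_1,\ldots,z_N)$ of pairs labeled by $\DD$ there is a scheme on $[N]$ such that:
\begin{enumerate}
\item every state $\sigma$ has depth at most $d$ and satisfies $\pi(\sigma)\ge e^{-L}$;
\item for every $m$-subset $I\subseteq[N]$, if the learner is trained on $(z_i)_{i\in I}$ in increasing order of $i$, then the set of indices in $[N]$ on which its output errs equals $M_\sigma$ for some $\sigma$ at which $I$ stops.
\end{enumerate}
Then, for every $\mu$, the learner's output $\CC$ satisfies
\[
\E\,\HA_\mu(\CC,\DD)\le\Bigl(1+\frac6r\Bigr)\frac{L+d\ln(2er)}m\,.
\]
\end{lemma}

\begin{proof}
Fix $Z$ and its scheme. Every set $I\subseteq[N]$, of any size, satisfies
\begin{equation}\label{e:kraft}
\sum_{\sigma:\ I\text{ stops at }\sigma}\pi(\sigma)\le1\,.
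\end{equation}
To see this, choose a root according to the weights. At a state $\tau$ with $I\cap M_\tau\ne\emptyset$, choose an arc labeled $\min(I\cap M_\tau)$ according to the weights. Abort with any probability left over. For each $\sigma$ at which $I$ stops, this walk ends at $\sigma$ with probability $\pi(\sigma)$, and these events are disjoint.

Consider a state $\sigma$ at which some set stops. Let $\kappa$ be the set of labels on the way to $\sigma$, and let $j=|\kappa|\le d$. Let $X$ consist of $M_\sigma$ and, for each proper ancestor $\tau$, the elements of $M_\tau$ smaller than the label used at $\tau$. A set stops at $\sigma$ exactly when it contains $\kappa$ and avoids $X$. In particular, $\kappa$ and $X$ are disjoint.

Let $I$ be a uniformly random $m$-subset of $[N]$. It contains $\kappa$ with probability at most $r^{-j}$, and with probability zero if $j>m$. Given that it does, its other $m-j$ elements avoid $X$ with probability at most $(1-|X|/N)^{m-j}\le e^{j-|X|/r}$. Hence
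\[
\Pr(I\text{ stops at }\sigma)\le(e/r)^je^{-|X|/r}\,.
\]
Let $I'$ contain each index independently with probability $1/(1+r^2)$. Then
\[
\Pr(I'\text{ stops at }\sigma)=(1+r^2)^{-j}(1+r^{-2})^{-|X|}\ge(2r^2)^{-j}e^{-|X|/r^2}\,.
\]
Put $\eta=(r-1)/r^2$. Since $M_\sigma\subseteq X$, the two estimates give
\[
e^{\eta|M_\sigma|}\Pr(I\text{ stops at }\sigma)\le(2er)^d\Pr(I'\text{ stops at }\sigma)\,.
\]
Let $\Xi$ be the number of errors on $Z$ of the learner trained on $(z_i)_{i\in I}$. Sum the last inequality over $\sigma$, and use Condition~2, then $1\le e^L\pi(\sigma)$, then (\ref{e:kraft}) for $I'$. This yields $\E e^{\eta\Xi}\le e^L(2er)^d$. By Jensen's inequality, $\E\,\Xi\le(L+d\ln(2er))/\eta$.

Now draw $Z$ from $\mu^N$, independently of $I$. The pairs indexed by $I$ form a training sequence, on which the output makes no error. The other $(r-1)m$ pairs are independent draws from $\mu$. So $\E\,\Xi=(r-1)m\,\E\,\HA_\mu(\CC,\DD)$. The lemma follows because $r^2/(r-1)^2\le1+6/r$ for $r\ge2$.
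\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:maca}]
Condition on $T$, and let $F^*$ be the set of cut-edges of $\DD$ in $T$. A set $F$ is a multicut in Line~3 exactly when $\CC(F,S^+)$ separates all pairs of $S^-$. This holds for $F^*$, because $\CC(F^*,S^+)$ refines $\DD$. Hence the computed set has at most $c=\lfloor\alpha|F^*|\rfloor$ edges.

Given $Z$ of length $N=rm$, let $W$ be its set of endpoints. There are at most $\min\{4N,n\}\le4rbx$ segments. We build a scheme with one root for each set of at most $c$ segments, and give the roots equal weights. By (\ref{e:binom}) with $z=1/(4rx)$, the logarithm of the number of roots is at most
\[
L=c\ln(4rx)+b\,.
\]
Represent a root by a set $F$ containing one edge from each of its segments. Each state below this root carries a set $K$ of pairs, empty at the root, and its error set is that of $\CC(F,K)$ on $Z$. For each similar pair $z_i$ that $\CC(F,K)$ separates, there is one arc with label $i$ and weight $1$, leading to a state that carries $K\cup\{z_i\}$. Each arc merges two clusters, so the depth is at most $c$.

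To check Condition~2, let $\widehat F$ be the multicut computed from $S=(z_i)_{i\in I}$, and start at the root given by the segments that $\widehat F$ meets. As long as $K\subseteq S^+$, the current clustering refines $\CC(\widehat F,S^+)$ on $W$, and so separates all pairs of $S^-$. Its first training error, if there is one, is thus a similar pair, and we follow the corresponding arc. We arrive at a state at which $I$ stops. Its clustering joins all pairs of $S^+$, so it agrees with $\CC(\widehat F,S^+)$ on $W$.

Apply Lemma~\ref{l:scheme} and average over $T$. By (\ref{e:kirchhoff}) we have $\E c\le\alpha b$, and $\alpha\ge1$, so
\[
\E\,\HA_\mu(\CC,\DD)\le\Bigl(1+\frac6r\Bigr)\,\alpha\,\frac bm\,\ln(8e^2r^2x)\,.
\]
The choice $r=2+\lfloor\ln x\rfloor$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

The following lemma bounds the chance of finding a pair of mass zero.

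\begin{lemma}\label{l:hidden}
Let $\nu$ be a measure on pairs with total mass $1+q$, and let $B$ be a set of $t$ pairs, each of mass $q$. For $f\in B$, let $\mu_f$ be the distribution obtained from $\nu$ by removing the mass of $f$. Draw $\theta$ uniformly from $B$, and draw $S$ from $\mu_\theta^m$, with labels given by a similarity graph that does not depend on $\theta$. Then every randomized guess $g(S)$ satisfies $\Pr(g(S)=\theta)\le e^{qm}/t$.
\end{lemma}

\begin{proof}
Since $\mu_f\le\nu$ pointwise,
\[
\Pr(g(S)=\theta)=\frac1t\sum_{S}\sum_{f\in B}\mu_f^m(S)\Pr(g(S)=f\mid S)\le\frac1t\sum_S\nu^m(S)=\frac{(1+q)^m}t\le\frac{e^{qm}}t\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take paths attaining (\ref{e:lambda}), and put $y_i=\ln(1+\ell_i)$. Call $i$ \emph{long} if $\ell_i\ge3$. For long $i$ we have $y_i>1$, and we define
\[
t_i=\lfloor\ell_i/y_i\rfloor\,,\qquad s_i=y_i-2\ln y_i\,,\qquad q_i=s_i/m\,.
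\]
Then $0<s_i\le y_i$ and $2\le t_i\le\ell_i$. Also $t_i\ge\ell_i/(2y_i)\ge(1+\ell_i)/(3y_i)$ and $e^{s_i}=(1+\ell_i)/y_i^2$. Therefore
\begin{equation}\label{e:params}
t_iq_i\le\frac{\ell_i}m\le\frac1b\qquad\text{and}\qquad\frac{e^{q_im}}{t_i}\le\frac3{y_i}\,.
\end{equation}

Let $Q_i$ be a subpath of the $i$-th path with $t_i$ edges, and call the pair formed by its ends the \emph{chord} of $Q_i$. The chords are distinct, and none is an edge of $T$. Let $\PP$ label the chords as dissimilar and all other pairs as similar.

Independently for each long $i$, choose a \emph{hidden} edge $\theta_i$ uniformly from $Q_i$. Assign each vertex to one of two clusters according to the parity of the number of hidden edges between it and vertex $1$. The resulting clustering $\DD_\theta$ has the hidden edges as its cut-edges, so $\Phi_T(\DD_\theta)\le b$. It separates every chord, since $Q_i$ contains exactly one hidden edge.

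Let $\mu_\theta$ give mass $q_i$ to the chord of $Q_i$ and to each edge of $Q_i$ other than $\theta_i$. By (\ref{e:params}) this uses mass at most $1$, and we put the rest on $(1,1)$. The labels of $\PP$ and $\DD_\theta$ agree on the support of $\mu_\theta$, and $\PP$ does not depend on $\theta$.

Let $\CC$ be the output of any learner. Let $g_i$ be the first edge of $Q_i$ whose ends $\CC$ separates, with $g_i=\bot$ if there is none. If $g_i=\bot$, then by transitivity $\CC$ mislabels the chord. If $g_i$ is an edge other than $\theta_i$, then $\CC$ mislabels $g_i$. So
\[
\HA_{\mu_\theta}(\CC,\DD_\theta)\ge\sum_{i\text{ long}}q_i\,\mathbf 1\{g_i\ne\theta_i\}\,.
\]
Conditionally on the other hidden edges, Lemma~\ref{l:hidden} and (\ref{e:params}) give $\Pr(g_i=\theta_i)\le3/y_i$. Hence
\[
m\,\E\,\HA_{\mu_\theta}(\CC,\DD_\theta)\ge\sum_{i\text{ long}}(s_i-3)\ge\sum_{i=1}^b\bigl(y_i-2\ln(1+y_i)-3\bigr)\ge b\bigl(\lambda-2\ln(1+\lambda)-3\bigr)\,.
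\]
The second inequality uses that the terms with $\ell_i\le2$ are negative, and the third uses concavity of the logarithm. Some value of $\theta$ attains at least this average.
\end{proof}

\subsection{Proof of Theorem~\ref{t:baca}}

\begin{proof}
\textbf{A suitable run exists.} Consider the run that adds to $F$ exactly the cut-edges of $\DD$ in each branch. Then $|F|\le b$ throughout. The set $U$ spans a subtree, all of whose cut-edges are in $F$, and $K$ consists of similar pairs inside $U$. It follows that two vertices of $U$ in the same cluster of $\CC(F,K)$ are always similar in $\DD$.

Suppose that a step adds no edge to $F$. After Line~2 we have $u,v\in U$, and the clustering still mislabels $(u,v)$. So $(u,v)$ is a similar pair that the clustering separates, and Line~3 lowers the number of clusters by one. This number starts at $1$ and rises by at most one for each edge added to $F$. Hence at most $b$ steps add no edge. At most $b$ steps add an edge, so the run ends within $2b$ steps.

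\textbf{The scheme.} Given $Z$ of length $N=rm$, let $W$ consist of its endpoints and vertex $1$. There are at most $4N$ segments. In any run, $U$ spans the smallest subtree containing some subset of $W$. So every branch is a union of segments, and the branches of a run are edge-disjoint.

The scheme has one root, of weight $1$, representing $U=\{1\}$ and $F=K=\emptyset$. An arc represents one step. It records an index $i$ in the current error set, which is its label, and the segments that $F$ meets in each of the two branches created by $z_i$. This information determines $U$, $K$, and the restriction of $\CC(F,K)$ to $W$, and hence the next error set. We keep the states of depth at most $2b$ in which at most $b$ segments have been met. Condition~2 of Lemma~\ref{l:scheme} then holds by the definition of \baca.

A branch with $\ell$ segments, $j$ of which are met, receives the factor $2^{-j-1}\binom\ell j^{-1}$. These factors sum to at most $1$ over all subsets of the segments of the branch. The weight of an arc is the product of the factors of its two branches.

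\textbf{The weight of a state.} A state $\sigma$ involves at most $4b$ branches. Let $\beta$ range over those in which $j_\beta\ge1$ segments are met, and let $\ell_\beta$ be the number of segments of $\beta$. Then $\sum_\beta j_\beta\le b$ and $\sum_\beta\ell_\beta\le4rm$, and
\[
\ln\frac1{\pi(\sigma)}\le5b\ln2+\sum_\beta j_\beta\ln\frac{e\,\ell_\beta}{j_\beta}\,.
\]
Put $a_\beta=\min\{\lfloor\ell_\beta/j_\beta\rfloor,\lfloor m/b\rfloor\}$. Branch $\beta$ is a path with at least $\ell_\beta$ edges, so it contains $j_\beta$ edge-disjoint paths with $a_\beta$ edges each. By (\ref{e:lambda}),
\[
\sum_\beta j_\beta\ln(1+a_\beta)\le b\lambda\,.
\]
Whichever term attains the minimum in $a_\beta$, we have
\[
\frac{\ell_\beta}{j_\beta}\le(1+a_\beta)\Bigl(1+\frac{b\,\ell_\beta}{m\,j_\beta}\Bigr)\,.
\]
By concavity, with weights $j_\beta/b$ and any remaining weight placed on the value $0$,
\[
\sum_\beta j_\beta\ln\Bigl(1+\frac{b\,\ell_\beta}{m\,j_\beta}\Bigr)\le b\ln\Bigl(1+\frac1m\sum_\beta\ell_\beta\Bigr)\le b\ln(1+4r)\,.
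\]
Altogether $\ln(1/\pi(\sigma))\le b(\lambda+\ln(1+4r)+1+5\ln2)\le b(\lambda+\ln r+6)$. Lemma~\ref{l:scheme} with $d=2b$ now gives
\[
\E\,\HA_\mu(\CC,\DD)\le\Bigl(1+\frac6r\Bigr)\frac bm\,(\lambda+3\ln r+10)\,,
\]
and the choice $r=2+\lfloor\lambda\rfloor$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:hard}}

\begin{proof}
Let $H$ be the given instance. We may assume that it has a terminal pair and that $\OPT_k$ is finite, so that $1\le\OPT_k\le h$. Put
\[
\gamma=1/\lceil8/\varepsilon\rceil\,,\qquad t=\max\bigl\{(2h/\gamma)^{1/\gamma},\lceil x_0\rceil\bigr\}\,,\qquad n=n_h=2ht+1\,,
\]
and write $\alpha=\alpha(n)$. Note that $\gamma\le1/8$ and $t^{-\gamma}\le\gamma/(2h)$.

\textbf{Construction.} Doubling every edge of $H$ and taking an Euler tour gives a closed walk $v_0,\ldots,v_{2h}$ that traverses each edge of $H$ exactly twice. Divide the $n$-vertex path into $2h$ consecutive \emph{blocks} of $t$ edges. Call the endpoints of the blocks \emph{junctions}, and regard them, in order, as copies of $v_0,\ldots,v_{2h}$. Each edge of $H$ thus corresponds to two blocks.

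A \emph{constraint} is a pair of distinct junctions that are either copies of the same vertex or copies of the two vertices of a terminal pair. Let $\PP$ label constraints of the second kind as dissimilar, and all other pairs as similar. Give weight $1$ to each edge of the path and weight $2h$ to each constraint. Let $A\ge2ht$ be the total weight, and let $\mu_0$ be the distribution proportional to these weights. Choose an integer $m$ with
\begin{equation}\label{e:m}
(1-2\gamma)A\ln t\le m\le(1-\gamma)(A-2h)\ln t\,.
\end{equation}
This interval has length at least $2h(\gamma t-1)\ln t>2$, so such an $m$ can be found. It is polynomial in $h$, and $m\ge2A\ge n$.

\textbf{Decoding.} To a clustering $\CC$ of the path we associate a multicut $F(\CC)$ of $H$. If $\CC$ disagrees with $\PP$ on some constraint, let $F(\CC)$ consist of all $h$ edges. Otherwise $\CC$ induces, through the junctions, a partition of the vertices of $H$ that separates all terminal pairs. Let $F(\CC)$ be the set of edges cut by this partition.

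The algorithm is as follows. For each $b\in\{2,4,\ldots,2h\}$, run the learner $8/\gamma^2$ times on independent samples of size $m$ from $\mu_0$, labeled by $\PP$. Return the smallest decoded multicut. These samples need not be consistent with any clustering, so the learner is stopped at its time bound. A run that returns no clustering is decoded as all $h$ edges.

From now on, let $b=2\OPT_k$. We first analyze the learner on a valid learning problem that depends on an optimal solution, and then transfer the conclusion to $\mu_0$.

\textbf{A planted problem.} Fix a partition $\Pi$ attaining $\OPT_k$. Call \emph{active} the $b$ blocks that correspond to edges cut by $\Pi$. Choose one hidden edge in each active block, uniformly and independently, and let $\theta$ be the set of hidden edges.

Deleting $\theta$ splits the path into intervals. Each interval contains a junction, and all its junctions are copies of vertices in one part of $\Pi$. Group the intervals by this part to get a clustering $\DD_\theta$. It has at most $k$ clusters, and its cut-edges are the $b$ hidden edges.

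Let $\mu_\theta$ be $\mu_0$ conditioned on avoiding $\theta$. Then $\DD_\theta$ agrees with $\PP$ on the support of $\mu_\theta$. Under $\mu_\theta$, each edge of the path outside $\theta$ has mass $q=1/(A-b)$, and each constraint has mass $2hq$. By (\ref{e:m}) and $2\le b\le2h$,
\begin{equation}\label{e:qm}
(1-2\gamma)\ln t\le qm\le(1-\gamma)\ln t\qquad\text{and}\qquad x_0\le t\le x=n/b\le2ht\le t^{1+\gamma}\,.
\end{equation}

Let $\CC$ be the learner's output on a sample from $\mu_\theta$. Let $Y$ be the number of active blocks in which the first edge separated by $\CC$ is the hidden one. We claim that
\begin{equation}\label{e:decode}
\HA_{\mu_\theta}(\CC,\DD_\theta)\ge q\,\bigl(2|F(\CC)|-Y\bigr)\,.
\end{equation}
If $\CC$ mislabels a constraint, the left side is at least $2hq=2q|F(\CC)|$. Otherwise $\CC$ separates the two junctions of $2|F(\CC)|$ blocks. Each of these blocks has a first separated edge, which is an error of mass $q$ unless it is hidden. This proves (\ref{e:decode}).

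Apply Lemma~\ref{l:hidden} to each active block, conditionally on the other hidden edges. It gives $\E Y\le be^{qm}/t\le bt^{-\gamma}\le\gamma b$. By (\ref{e:decode}), (\ref{e:qm}) and the learner's guarantee,
\[
\E|F(\CC)|\le\frac b2\Bigl(\frac{\alpha\ln x}{qm}+\gamma\Bigr)\le\Bigl(\alpha\,\frac{1+\gamma}{1-2\gamma}+\gamma\Bigr)\OPT_k\le(1+5\gamma)\,\alpha\OPT_k\,.
\]
Call a run \emph{successful} if $|F(\CC)|\le(1+\varepsilon)\alpha\OPT_k$. Since $(1+\gamma)(1+5\gamma)\le1+7\gamma\le1+\varepsilon$, Markov's inequality shows that a run on the planted problem succeeds with probability at least $\gamma/(1+\gamma)\ge\gamma/2$.

\textbf{Removing the planted solution.} Averaged over $\theta$, the law of the planted sample has the following density with respect to $\mu_0^m$:
\[
\rho(S)=\Bigl(\frac A{A-b}\Bigr)^m\Pr\nolimits_\theta(S\text{ avoids }\theta)\,.
\]
Let $\theta'$ be an independent copy of $\theta$, and let $J=|\theta\cap\theta'|$. Then $J$ is binomial with parameters $b$ and $1/t$, and $|\theta\cup\theta'|=2b-J$. Moreover,
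\[
(A-b)(A-b+J)-A(A-2b+J)=b(b-J)\ge0\,.
\]
Therefore
\[
\E_{S\sim\mu_0^m}\,\rho(S)^2=\E\Bigl(\frac{A(A-2b+J)}{(A-b)^2}\Bigr)^m\le\E(1+qJ)^m\le\Bigl(1+\frac{e^{qm}}t\Bigr)^b\le\exp(bt^{-\gamma})\le e^\gamma\le2\,.
\]
The labels are given by $\PP$ under both laws. Let $p$ be the probability that a run on a sample from $\mu_0$ succeeds. By the Cauchy--Schwarz inequality, $\gamma/2\le\sqrt{2p}$, so $p\ge\gamma^2/8$. Thus one of the $8/\gamma^2$ runs with $b=2\OPT_k$ succeeds with probability at least $1-1/e>1/2$.

Finally, the reduction constructs $\PP$ itself, so it can give $\PP$ to the learner.
\end{proof}

\subsection{Proof of Corollary~\ref{c:uncut}}

\begin{proof}
We use the standard double cover. It suffices to treat a connected non-bipartite graph $H_0$. Let $H$ have vertices $(v,0)$ and $(v,1)$ for each vertex $v$ of $H_0$, and let these two form a terminal pair. For each edge $uv$ of $H_0$, join $(u,0)$ to $(v,1)$ and $(u,1)$ to $(v,0)$. The graph $H$ is connected.

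Suppose that a coloring $f$ of $H_0$ by $\{0,1\}$ has $c$ monochromatic edges. Partition the vertices $(v,i)$ of $H$ by the parity of $f(v)+i$. This separates every terminal pair and cuts exactly $2c$ edges. Hence $\OPT_2$ is at most twice the Min-UnCut optimum of $H_0$.

Conversely, an odd cycle through $v$ lifts to a path from $(v,0)$ to $(v,1)$. So deleting the projection of any multicut makes $H_0$ bipartite. The assumed learner meets the hypothesis of Theorem~\ref{t:hard} with $k=2$, $x_0=2$ and a constant $\alpha$. Taking $\varepsilon=1/2$ gives a $3\alpha$-approximation for Min-UnCut.
\end{proof}

\end{document}
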